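# On the bias of coupling to the future for Markov random fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

If coupled Gibbs samplers are run forwards in time until they coalesce, their common state is in general a biased sample. The size of this bias is studied for the set-valued algorithm of Häggström and Nelander, on graphs with $N$ vertices and bounded degree. Under their weak interaction condition, and with nonzero conditional probabilities bounded below, the bias in total variation is $O(N^{-c})$ for some $c>0$, and $O(N^{-1/2})$ if the update rule is vertex-transitive. The second rate is attained by the hard-core model at small activity. For a fixed translation invariant rule on tori, an expected running time of $O(N\log N)$ by itself forces the bias to be at most $N^{-1/2+o(1)}$. This improves to $O(N^{-1/2})$ under a uniform logarithmic Sobolev inequality, and in particular for the Ising ferromagnet at all temperatures above the critical one.

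## 1. Introduction

**Coupling from the past** (CFTP), due to Propp and Wilson [15], turns a Markov chain into a source of exact samples from its stationary distribution $\pi$. Häggström and Nelander [7] and Huber [9] made the method available for Markov random fields without monotonicity. Their algorithm stores at each vertex a list of the values that the coupled Gibbs samplers might take there, and declares coalescence when every list has shrunk to a single value. For weak interactions this takes $O(N\log N)$ updates on average, where $N$ is the number of vertices [7, Theorem 7.1].

There is a tempting shortcut: start at time 0, run until coalescence, and report the configuration at that moment. This **forward algorithm** needs no restarts and no stored random numbers, but its output distribution $\nu$ is in general different from $\pi$. Counterexamples appear in [15], [3] and [7]. The one in [7, Section 5] lives on two vertices, and its output misses half of the support of $\pi$. The systems to which CFTP is applied are much larger, and we ask here how much of the bias remains when $N$ is large. Writing $\|\nu-\pi\|$ for the total variation distance, we obtain the following answers.

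(i) Suppose that degrees are bounded, that interactions are weak in the sense of [7], and that nonzero conditional probabilities are bounded below. Then $\|\nu-\pi\|=O(N^{-c})$ for some $c>0$. If the update rule is vertex-transitive, then $\|\nu-\pi\|=O(N^{-1/2})$.

(ii) The exponent $1/2$ cannot be improved. For the hard-core model with small activity and the usual update rule, the bias is of order exactly $N^{-1/2}$ on vertex-transitive graphs of any fixed degree.

(iii) For a fixed translation invariant rule on tori, weak interactions are not needed. If the expected running time is $O(N\log N)$, then $\|\nu-\pi\|\le N^{-1/2+o(1)}$. If a uniform logarithmic Sobolev inequality also holds, then $\|\nu-\pi\|=O(N^{-1/2})$.

These bounds concern the joint distribution of all $N$ values. The picture behind them is that the last vertex to coalesce leaves a local defect at an unknown place. Such a defect shifts an additive statistic by $O(1)$, while the statistic fluctuates on the scale $\sqrt N$.

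We know of no earlier bounds of this kind. Collevecchio *et al.* [2] study the distribution of the coalescence time in large systems, and Grimmett and Holmes [4] the structure of coalescence for general finite chains. Convergence at deterministic times is very well understood for the Ising model through the work of Lubetzky and Sly [10, 11], who use hypercontractivity and the tracing of information through the updates, as we shall. Bounds at deterministic times do not settle our question, however. A stationary Gibbs sampler for independent fair bits, stopped as soon as the number of ones is even, waits a bounded expected number of updates and has bias $1/2$.

The paper is organized as follows. Section 2 defines the algorithm and collects some tools, and Section 3 derives a formula for the bias. General graphs are treated in Section 4 and homogeneous systems in Section 5. The lower bound is proved in Section 6. Section 7 dispenses with the logarithmic Sobolev inequality on tori, and Section 8 lists some open problems.

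## 2. The forward algorithm

### 2.1. Definitions

Let $G$ be a graph with vertex set $V$, where $N=|V|\ge2$, and with degrees at most $d$, where $d\geq 1$. Let $S$ be a finite set with $|S|\ge 2$, and let $\pi$ be the distribution on $S^V$ of a Markov random field on $G$.

An **update rule** is a family of measurable functions $\phi_v:S^V\times[0,1]\to S$ with two properties. First, $\phi_v(\xi,u)$ depends on $\xi$ only through the neighbours of $v$. Second, if $\pi(\xi)>0$ and $u$ is uniformly distributed, then $\phi_v(\xi,u)$ has the conditional distribution under $\pi$ of the value at $v$, given $\xi$ elsewhere. The rule is a **multigamma coupler** with parameter $\gamma$ [14, 7] if $\phi_v(\xi,u)$ does not depend on $\xi$ when $u<\gamma$. Every rule has this property with $\gamma=0$.

Each vertex has a Poisson clock of rate 1, and each ring carries a uniform mark $u\in[0,1]$, all independently. A state $\Xi$ of the set-valued chain assigns a nonempty list $\Xi(v)\subseteq S$ to each vertex. A ring at $v$ with mark $u$ replaces $\Xi(v)$ by

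$$\{\phi_v(\xi,u):\ \xi(w)\in\Xi(w)\text{ for all }w\},$$

as in (3.4) of [7]. Call the resulting state $\Xi^{v,u}$. A vertex is **uncertain** if its list has more than one element, and $\mathcal U(\Xi)$ is the set of uncertain vertices.

Let $\mathcal X_t$ be this chain, and put $\mathcal U_t=\mathcal U(\mathcal X_t)$. It starts with all lists equal to $S$, unless a subscript as in $\mathbb E_\Xi$ indicates otherwise. The forward algorithm stops at

$$T=\inf\{t:\mathcal U_t=\emptyset\},$$

and $\nu$ is the distribution of the configuration $\mathcal X_T$. We always assume $\mathbb ET<\infty$. The use of continuous time does not affect $\nu$, and the expected number of updates is $N\,\mathbb ET$. The set $\mathcal U_t$ stays empty after time $T$. Updates preserve inclusion of lists, so $\mathbb P(T>t)$ is submultiplicative.

Let $X_t$ be a Gibbs sampler driven by the same rings and started from an independent sample of $\pi$. Then $X_t\sim\pi$ and $X_t(v)\in\mathcal X_t(v)$ for all $t$ and $v$, so the output is $X_T$. In particular $\nu$ has a density $f$ with respect to $\pi$. Norms $\|\cdot\|_m$ and inner products refer to $\pi$, so that

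$$\|\nu-\pi\|=\tfrac12\|f-1\|_1\le\tfrac12\|f-1\|_2 .$$

The letters $C,c$ denote positive constants which may change from line to line. They do not depend on $N$, on vertices, on times or on test functions. Dependence on an auxiliary parameter is shown by a subscript.

### 2.2. The spread of information

Define the **zone** $I_s(w)$ of a vertex $w$ as follows. Initially $I_0(w)=\{w\}$. After a ring at $v$ with mark $u$, the vertex $v$ belongs to the zone if and only if $u\ge\gamma$ and some neighbour of $v$ belongs to it. Put $J_s(v)=\{w:v\in I_s(w)\}$. By induction over the rings, two set-valued chains which initially differ only at $w$ agree outside $I_s(w)$ at time $s$, and

$$\mathcal U_s\subseteq\bigcup_{w\in\mathcal U_0}I_s(w).\tag{2.1}$$

A walk $v_0,v_1,\dots,v_r$ in $G$ is an **active path** of length $r$ if the clocks at $v_1,\dots,v_r$ ring in this order during $[0,s]$. The probability that such a path starts at a given vertex is at most

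$$(ds)^r/r!,\tag{2.2}$$

and the same bound holds for paths ending there. If no active path of length $r$ ends at $v$, then $\mathcal X_s(v)$ is determined by the rings and initial lists within distance $r$ of $v$.

Let $R_s(w)$ be the greatest length of an active path starting at $w$. Then $I_s(w)$ lies within distance $R_s(w)$ of $w$, and $|I_s(w)|\le(2d)^{R_s(w)}$. From (2.2) we get, for every $K\ge1$,

$$\mathbb E K^{R_s(w)}\le e^{Kds},\qquad \mathbb P(v\in I_s(w))^{1/2}\le(2d)^{-\operatorname{dist}(v,w)}e^{2d^3s}.\tag{2.3}$$

We say that interactions are **weak** if

$$\kappa:=1-d(1-\gamma)>0.\tag{2.4}$$

This is the high noise condition of Häggström and Steif [8]. It is implied by the condition $\gamma>d/(d+1)$ of [7].

**Lemma 2.1.** *Under (2.4), both $|I_s(w)|$ and $|J_s(v)|$ have mean at most $e^{-\kappa s}$. Their $m$th moments are bounded in terms of $m$, $d$ and a lower bound for $\kappa$, uniformly in $s$.*

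**Proof.** The process $|I_s(w)|$ has drift at most $-\kappa|I_s(w)|$, and makes unit jumps at total rate at most $(d+1)|I_s(w)|$. This gives the bound on the mean. By Taylor expansion, it also makes $\exp(\theta|I_s(w)|)$ a supermartingale for small $\theta>0$.

The set $J_s(v)$ is obtained from $\{v\}$ by reading the rings backwards: a ring at a member removes that member, and adds its neighbours if $u\ge\gamma$. The same argument applies, with jumps bounded by $d$. ■

### 2.3. The logarithmic Sobolev inequality

For a function $h$ on the support of $\pi$, let $\Pi_vh$ be its conditional expectation given the values off $v$, and put $D_vh=h-\Pi_vh$. The $D_v$ are orthogonal projections, and $D_v$ commutes with $D_w$ unless $v$ and $w$ are neighbours. The Gibbs sampler has generator $L=-\sum_vD_v$, semigroup $P_s=e^{sL}$, and Dirichlet form $\mathcal E(h)=\sum_v\|D_vh\|_2^2$.

The **logarithmic Sobolev inequality** with constant $\rho>0$ states that

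$$\rho\,\pi\big(h^2\log (h^2/\|h\|_2^2)\big)\le2\,\mathcal E(h)\quad\text{for all }h.\tag{LS}$$

It implies that the spectral gap is at least $\rho$, and that $P_s$ is hypercontractive (see [5, 6]):

$$\|P_sh\|_{m'}\le\|h\|_m\quad\text{whenever }m>1\text{ and }m'-1\le e^{2\rho s}(m-1).\tag{2.5}$$

If $\pi(h)=0$ and $\|h\|_2=1$, the spectral theorem gives

$$\|P_sh\|_2\le e^{-\rho s},\qquad\mathcal E(P_sh)\le s^{-1}e^{-\rho s}.\tag{2.6}$$

Let $\beta\in(0,\frac12]$ be a lower bound for all nonzero conditional probabilities of the value at one vertex, given the values on any set of other vertices. We use the following result of Marton [13], in the form of [16, Theorem 4.1]. Suppose that changing the value at $w$ changes the conditional distribution at $v$ by at most $M_{vw}$ in total variation, where the matrix $M$ has zero diagonal and $\ell^2$ operator norm at most $1-\kappa$. Then (LS) holds with

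$$\rho=\beta\kappa^2/\log_2(1/\beta).\tag{2.7}$$

Under (2.4) this applies, with $M$ equal to $1-\gamma$ times the adjacency matrix.

## 3. A formula for the bias

We also write $L$ and $P_s$ for the generator and semigroup of the pair $Z_t=(\mathcal X_t,X_t)$. Let $\nabla_{w,u}F$ be the change in a function $F$ of this pair caused by a ring at $w$ with mark $u$. Then $LF=\sum_w\int_0^1\nabla_{w,u}F\,du$. Put

$$\Gamma(F,F')=\sum_w\int_0^1\nabla_{w,u}F\;\nabla_{w,u}F'\,du .$$

Differentiating $\mathbb E[(P_rF\cdot P_rF')(Z_{t-r})]$ in $r$ gives the standard identity, valid for $0\le s\le t$,

$$\mathbb E[(FF')(Z_t)]=\mathbb E[(P_sF\cdot P_sF')(Z_{t-s})]+\int_0^s\mathbb E[\Gamma(P_rF,P_rF')(Z_{t-r})]\,dr.\tag{3.1}$$

If $h$ is a function of the configuration alone, then $\nabla_{w,u}h=\nabla_{w,u}D_wh$. Since an update preserves $\pi$, it follows that

$$\|\nabla_{w,u}h\|_{L^m(\pi\times du)}\le2\|D_wh\|_m .\tag{3.2}$$

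For a function $F$ of the pair, and possibly of a mark $u$, write

$$\mathbb M[F]=\int_0^\infty\!\!\int_0^1\mathbb E F(Z_t,u)\,du\,dt .$$

If $y(\Xi)\ge0$ vanishes when $\mathcal U(\Xi)=\emptyset$, define its **occupation density**

$$g[y](\xi)=\int_0^\infty\mathbb E[y(\mathcal X_t)\mid X_t=\xi]\,dt,$$

so that $\mathbb M[yh]=\langle g[y],h\rangle$. Let $g_v$ and $g_{vw}$ be the occupation densities of the indicators of $\mathcal U=\{v\}$ and $\mathcal U=\{v,w\}$. Finally, let $H$ be the indicator of $|\mathcal U|=1$.

**Proposition 3.1.** *The function $t\mapsto\mathbb EH(\mathcal X_t)$ is the probability density of $T$, and for every $h$,*

$$\big|\nu(h)-\mathbb M[Hh]\big|^2\le(d+1)\,\|h\|_2^2\sum_v\sum_{w\ne v}\|g_v\|_2\|g_{vw}\|_2.\tag{3.3}$$

**Proof.** The algorithm stops precisely when $\mathcal U_t$ consists of one vertex and the clock at that vertex rings. This gives the first claim, and also

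$$\nu(h)=\sum_v\langle g_v,\Pi_vh\rangle=\mathbb M[Hh]-\Big\langle\sum_vD_vg_v,\,h\Big\rangle .$$

If $v$ and $w$ are distinct and not neighbours, then

$$\langle D_vg_v,D_wg_w\rangle=\langle D_wg_v,D_vg_w\rangle\le\tfrac12\big(\|D_wg_v\|_2^2+\|D_vg_w\|_2^2\big).$$

For the other pairs we use the bound $\frac12(\|D_vg_v\|_2^2+\|D_wg_w\|_2^2)$. Summing gives

$$\Big\|\sum_vD_vg_v\Big\|_2^2\le(d+1)\sum_v\mathcal E(g_v).$$

To bound $\mathcal E(g_v)$, let $F(\Xi,\xi)=\mathbf 1_{\{\mathcal U(\Xi)=\{v\}\}}g_v(\xi)$. Since $F(Z_t)$ vanishes at time 0 and after time $T$, Dynkin's formula gives $\mathbb M[LF]=0$. The uncertain set can become $\{v\}$ only from a set $\{v,w\}$, through a ring at $w$. As $g_v\ge0$, we therefore have

$$LF\le\mathbf 1_{\{\mathcal U=\{v\}\}}Lg_v+\sum_{w\ne v}\mathbf 1_{\{\mathcal U=\{v,w\}\}}\Pi_wg_v .$$

Applying $\mathbb M$ yields $\mathcal E(g_v)\le\sum_{w\ne v}\langle g_{vw},\Pi_wg_v\rangle\le\|g_v\|_2\sum_{w\ne v}\|g_{vw}\|_2$. ■

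## 4. General graphs

Our first result requires no symmetry.

**Theorem 4.1.** *Suppose that (LS) holds, and that for some $A,\kappa>0$ we have*

$$\mathbb P(v\in\mathcal U_t)\le Ae^{-\kappa t}\quad\text{for all }v\text{ and }t.\tag{4.1}$$

*Then $\|f-1\|_2\le CN^{-c}$, where $C$ and $c>0$ depend only on $d,\rho,A$ and $\kappa$. In particular, this bound holds under (2.4), with constants depending only on $d,\gamma$ and $\beta$.*

The proof uses a weight which measures how close a state is to having $v$ as its last uncertain vertex:

$$y_v(\Xi)=\frac1{(1+|\mathcal U(\Xi)|)^3}\sum_{z\in\mathcal U(\Xi)}(2d)^{-\operatorname{dist}(v,z)},\qquad \mu_v=y_v(\mathcal X_0)+\mathbb M[y_v].$$

Since $\sum_z(2d)^{-\operatorname{dist}(v,z)}\le2$, we have

$$\sum_vy_v\le\frac{2|\mathcal U|}{(1+|\mathcal U|)^3}\le2.\tag{4.2}$$

We also need the event

$$B_{w,s}=\{\,\mathcal U_s\cap I_s(w)\ne\emptyset,\ \ |\mathcal U_s|\le1+|I_s(w)|\,\}.$$

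**Lemma 4.2.** *With constants depending only on $d$ and any subscripts, we have for every $m\geq1$ and every event $\mathcal A$ determined by the rings that*

$$\mathbb E_\Xi[y_v(\mathcal X_s)^m]^{1/m}\le C_me^{C_ms}y_v(\Xi),\tag{4.3}$$

$$\mathbb P_\Xi(B_{w,s}\cap\mathcal A)+\mathbb P_{\Xi^{w,u}}(B_{w,s}\cap\mathcal A)\le Ce^{Cs}\,\mathbb P(\mathcal A)^{1/2}y_w(\Xi),\tag{4.4}$$

$$|\nabla_{w,u}P_sH(\Xi)|\le\mathbb P_\Xi(B_{w,s})+\mathbb P_{\Xi^{w,u}}(B_{w,s})\le Ce^{Cs}y_w(\Xi).\tag{4.5}$$

**Proof.** By (2.1), the sum in the definition of $y_v(\mathcal X_s)$ is at most

$$\sum_{z\in\mathcal U(\Xi)}(2d)^{-\operatorname{dist}(v,z)}(2d)^{2R_s(z)}.$$

By Minkowski's inequality and (2.3), its $L^{2m}$ norm is at most $e^{C_ms}$ times the initial value of the sum.

An uncertain vertex stays uncertain until its clock rings. So $|\mathcal U_s|$ dominates a binomial variable $Y$ with parameters $k=|\mathcal U(\Xi)|$ and $e^{-s}$. For each positive integer $j$,

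$$\mathbb E(1+Y)^{-j}\le\mathbb E\frac{j!}{(Y+1)\cdots(Y+j)}\le\frac{j!\,e^{js}}{(1+k)^j}.\tag{4.6}$$

The Cauchy–Schwarz inequality now gives (4.3).

On $B_{w,s}$ we have $27(2d)^{4R_s(w)}y_w(\mathcal X_s)\ge1$. Hölder's inequality with exponents $4,4,2$ therefore bounds the first term in (4.4). The second is bounded in the same way, because $y_w(\Xi^{w,u})\le Cy_w(\Xi)$: an update changes $|\mathcal U|$ by at most one, and makes $w$ uncertain only if it has an uncertain neighbour.

Finally, run chains from $\Xi$ and $\Xi^{w,u}$ with the same rings. Their uncertain sets at time $s$ agree outside $I_s(w)$. If exactly one of these sets is a singleton, then both have size at most $1+|I_s(w)|$, and at least one of them meets $I_s(w)$. This proves (4.5). ■

The next lemma says that the current configuration reveals little about where the last uncertain vertices are.

**Lemma 4.3.** *Assume (LS), and let $y=y_v$ or $y=y_vy_w$. Then $\|g[y]\|_2\le C\,(y(\mathcal X_0)+\mathbb M[y])$, where $C$ depends only on $d$ and $\rho$.*

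**Proof.** Write $g=g[y]$, and fix $s$ with $e^{2\rho s}=4$. By (4.3), $\mathbb E_\Xi[y(\mathcal X_t)^4]^{1/4}\le Cy(\Xi)$ for $t\le s$. Let $h\ge0$ with $\|h\|_2=1$. Times $t\le s$ contribute at most $Cy(\mathcal X_0)$ to $\langle g,h\rangle=\mathbb M[yh]$. For later times, Hölder's inequality gives

$$\mathbb E[y(\mathcal X_{t+s})h(X_{t+s})\mid Z_t]\le Cy(\mathcal X_t)\,\big(P_s(h^{4/3})(X_t)\big)^{3/4}.$$

Their total contribution is thus at most $C\|g\|_{4/3}\|P_s(h^{4/3})\|_3^{3/4}$. By (2.5), $\|P_s(h^{4/3})\|_3\le\|h^{4/3}\|_{3/2}=1$. Hence

$$\|g\|_2\le Cy(\mathcal X_0)+C\|g\|_{4/3}\le Cy(\mathcal X_0)+C\|g\|_1^{1/2}\|g\|_2^{1/2}.$$

Since $\|g\|_1=\mathbb M[y]$, the lemma follows. ■

**Proof of Theorem 4.1.** It suffices to bound $|\nu(h)|$ when $\pi(h)=0$ and $\|h\|_2=1$. Put $|\mu|=(\sum_v\mu_v^2)^{1/2}$. We have $g_v\le8g[y_v]$ and $g_{vw}\le3^6g[y_vy_w]$. By Lemma 4.3 and (4.2), both $\|g_v\|_2$ and $\sum_{w\neq v}\|g_{vw}\|_2$ are at most $C\mu_v$. So (3.3) gives $|\nu(h)-\mathbb M[Hh]|\le C|\mu|$.

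Apply (3.1) to $H$ and $h$, with $\min(s,t)$ in place of $s$, and integrate over $t$. For $t\le s$ the first term on the right vanishes, since $\mathcal X_0$ is deterministic and $\pi(P_th)=0$. For $t>s$ its absolute value is at most $e^{-\rho s}\mathbb P(T>t-s)^{1/2}$, by (2.6). Therefore

$$|\nu(h)|\le C|\mu|+\int_0^s\sum_w\Theta_w(r)\,dr+e^{-\rho s}\int_0^\infty\mathbb P(T>t)^{1/2}dt,\tag{4.7}$$

where

$$\Theta_w(r)=\mathbb M\big[\,|\nabla_{w,u}P_rH|\,|\nabla_{w,u}P_rh|\,\big].$$

By (4.5), (3.2) and Lemma 4.3, $\Theta_w(r)\le Ce^{Cr}\mu_w\|D_wP_rh\|_2$. With (2.6), this gives

$$\sum_w\Theta_w(r)\le Ce^{Cr}r^{-1/2}|\mu|.\tag{4.8}$$

So far we have not used (4.1). It implies $\mathbb P(T>t)\le ANe^{-\kappa t}$, so the last integral in (4.7) is at most $C\log N$, and so is $\sum_v\mu_v\le2+2\mathbb ET$. By (4.2), (4.6) and (4.1),

$$\mathbb Ey_v(\mathcal X_t)\le\min\{2e^t/N,\ 2Ae^{-\kappa t}\}.$$

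Splitting the time integral at $\frac12\log N$, we find $\mu_v\le CN^{-\min(1,\kappa)/2}$. Thus $|\mu|\le CN^{-c}$, and

$$|\nu(h)|\le Ce^{Cs}N^{-c}+Ce^{-\rho s}\log N .$$

Taking $s$ to be a small multiple of $\log N$ proves the first assertion.

Under (2.4), we have $\mathbb P(v\in\mathcal U_t)\le\mathbb E|J_t(v)|\le e^{-\kappa t}$, and (LS) holds by (2.7). ■

**Example 4.1: Lattice gases.** The hard-core model with activity $a$ and the $q$-type Widom–Rowlinson model have multigamma couplers with $\gamma=1/(1+a)$ and $\gamma=1/(1+qa)$ respectively [7, Section 7]. In both cases $\beta$ can be chosen in terms of $d$ and the model parameters. The theorem applies when $(d-1)a<1$, respectively $(d-1)qa<1$.

**Example 4.2: Random $q$-colourings.** The rule of [7, Section 8.2] picks the first permissible colour in a random permutation. It has $\gamma=0$, but (4.1) holds for $q>d(d+2)$ by the following argument, essentially that of [9]. An updated list has at most $d+1$ elements. It is a singleton if the first colour not taken by a coalesced neighbour lies in no neighbour's list. Hence the mean $m_t(v)$ of $|\mathcal X_t(v)|\mathbf 1_{\{v\in\mathcal U_t\}}$ satisfies

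$$\frac{d}{dt}m_t(v)\le-m_t(v)+\frac{d+1}{q-d}\sum_{w\sim v}m_t(w).$$

This gives (4.1) with $A=q$ and $\kappa=1-d(d+1)/(q-d)$. Since (LS) holds uniformly for $q\ge2d+1$ [16, Theorem 3.1], the theorem applies.

## 5. Homogeneous cases

Call an update rule **homogeneous** if there is a transitive group of automorphisms $\sigma$ of $G$ such that $\phi_{\sigma v}(\xi\circ\sigma^{-1},u)=\phi_v(\xi,u)$.

By a **lattice family** we mean a sequence of Markov random fields on the nearest neighbour tori $(\mathbb Z/n\mathbb Z)^\ell$, with $\ell$ and $S$ fixed, whose update rules consist of the translates of one function not depending on $n$. Here $N=n^\ell$ and $d=2\ell$. The family is **fast** if the expected number of updates is $O(N\log N)$, that is, if $\mathbb ET=O(\log N)$.

**Theorem 5.1.** *The bound $\|f-1\|_2\le CN^{-1/2}$ holds in each of the following cases.*

(a) *The rule is homogeneous and satisfies (2.4). Here $C$ depends only on $d$, $\gamma$ and $\beta$.*

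(b) *The system belongs to a fast lattice family which satisfies (LS) with $\rho$ independent of $n$, and $n$ is large enough. Here $C$ depends only on the family.*

We begin with a consequence of fastness. Let $p_n(t)=\mathbb P(v\in\mathcal U_t)$ on the torus of side $n$. Let $p(t)$ be the corresponding probability on $\mathbb Z^\ell$, where the chain is well defined by (2.2). Both are nonincreasing and at least $e^{-t}$.

**Lemma 5.2.** *For a fast lattice family, $p(t)=e^{-\lambda t+o(t)}$ for some $\lambda\in(0,1]$. For each $\lambda'\in(0,\lambda)$ and all large $n$,*

$$\mathbb E_\Xi|\mathcal U_t|\le C_{\lambda'}e^{-\lambda't}|\mathcal U(\Xi)|\quad\text{for all }\Xi\text{ and }t.\tag{5.1}$$

**Proof.** By (2.2), $|p_n(s)-p(s)|\le(ds)^r/r!$ with $r=\lfloor n/2\rfloor-1$. By submultiplicativity, $p_n(s)\le\mathbb P(T>s)\le2^{-\lfloor s/(2\mathbb ET)\rfloor}$. Taking $n=\lceil s^2\rceil$, we see that $p(s)$ decays faster than any power of $s$.

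For $s\ge1$, (2.1) and monotonicity under inclusion give

$$\mathbb E_\Xi|\mathcal U_s|\le\sum_{w\in\mathcal U(\Xi)}\sum_v\min\{p_n(s),\mathbb P(v\in I_s(w))\}\le C_0s^\ell p_n(s)\,|\mathcal U(\Xi)|.$$

Indeed, by (2.3), the vertices $v$ further than a large multiple of $s$ from $w$ contribute at most $e^{-s}\le p_n(s)$ in total.

Suppose that $C_0s^\ell p(s)<e^{-\lambda's}$ for one $s\ge1$. The same then holds with $p_n(s)$ for large $n$, and iteration gives (5.1), with (2.3) covering the intermediate times. Letting $n\to\infty$ gives $p(t)\le C_{\lambda'}e^{-\lambda't}$.

This applies to some $\lambda'>0$, so $\lambda=\limsup_{t\to\infty}(-t^{-1}\log p(t))$ is positive. It then applies to every $\lambda'\in(0,\lambda)$, so the upper limit is a limit. ■

By Lemmas 2.1 and 5.2, together with (2.2), both cases of the theorem have the properties

$$\mathbb E_\Xi T\le C|\mathcal U(\Xi)|,\qquad \mathbb E|I_s(w)|^m+\mathbb E|J_s(v)|^m\le C_m(1+s)^{C_m}.\tag{5.2}$$

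By the first of these and the strong Markov property, the expected time spent with $2^j\le|\mathcal U_t|<2^{j+1}$ is at most $C2^j$. So (4.2) gives $\sum_v\mu_v\le C$, and by homogeneity

$$\mu_v\le C/N.\tag{5.3}$$

It remains to get rid of the factor $e^{Cr}$ in (4.8). An update can decide whether the algorithm is about to stop $s$ time units later only if its zone contains nearly all the uncertainty then left. This limits the total influence of the updates.

**Lemma 5.3.** *For a homogeneous rule satisfying (5.2), and every $\epsilon>0$,*

$$\mathbb M\big[|\nabla_{w,u}P_sH|\big]\le C_\epsilon e^{\epsilon s}/N .$$

*The constant depends only on $\epsilon$, $d$ and the constants in (5.2).*

**Proof.** Write $H=F_1-F_0$, where $F_j$ is the indicator of $|\mathcal U|\le j$. Couple chains from $\Xi$ and $\Xi^{w,u}$ as before. If the second has at most $j$ uncertain vertices at time $s$ and the first has more, then $B_{w,s}$ occurs for the first. Hence $\nabla_{w,u}P_sF_j(\Xi)\le\mathbb P_\Xi(B_{w,s})$.

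Dynkin's formula gives $\sum_w\mathbb M[\nabla_{w,u}P_sF_j]=1-P_sF_j(\mathcal X_0)\ge0$. So the negative parts contribute no more in total than the positive parts, and

$$\sum_w\mathbb M\big[|\nabla_{w,u}P_sH|\big]\le4\sum_w\mathbb M[\mathbb P_\Xi(B_{w,s})].\tag{5.4}$$

Here $\mathbb M$ integrates over the variable $\Xi$.

Put $W_v=\sum_{w\in J_s(v)}(2+|I_s(w)|)^3$. On $B_{w,s}$ there is a vertex $v\in I_s(w)$ with $y_v(\mathcal X_s)\ge(2+|I_s(w)|)^{-3}$. Therefore

$$\sum_w\mathbf 1_{B_{w,s}}\le\sum_vy_v(\mathcal X_s)W_v .$$

By the Cauchy–Schwarz inequality, (5.2) and (2.3),

$$\mathbb EW_v^{2m}\le\sum_w\mathbb E\big[\mathbf 1_{\{w\in J_s(v)\}}|J_s(v)|^{2m}(2+|I_s(w)|)^{6m}\big]\le C_m(1+s)^{C_m}e^{Cs}.$$

We have $\mathbb M[\mathbb E_\Xi y_v(\mathcal X_s)]\le\mu_v$. Hölder's inequality, followed by Cauchy–Schwarz and (4.3) with exponent 2, now gives

$$\begin{aligned}\mathbb M\big[\mathbb E_\Xi[y_v(\mathcal X_s)W_v]\big]&\le\mu_v^{1-1/m}\,\mathbb M\big[\mathbb E_\Xi[y_v(\mathcal X_s)W_v^m]\big]^{1/m}\\&\le\mu_v\,(Ce^{Cs})^{1/m}(\mathbb EW_v^{2m})^{1/(2m)}\\&\le C_m(1+s)^{C_m}e^{Cs/m}\mu_v .\end{aligned}$$

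The constant $C$ in the exponent does not depend on $m$. Choosing $m$ large, we see that (5.4) is at most $C_\epsilon e^{\epsilon s}$. By homogeneity, the $N$ terms on its left side are equal. ■

**Lemma 5.4.** *Assume (LS), and let $\pi(h)=0$ and $\|h\|_2=1$. For every $m\ge1$ there is an $s_m$, depending only on $m$ and $\rho$, such that*

$$\sum_w\|D_wP_sh\|_{2m}^2\le C_me^{-\rho s}\quad\text{for }s\ge s_m .$$

**Proof.** Let $\Lambda_w$ consist of $w$ and its neighbours, and put $L_w=-\sum_{v\notin\Lambda_w}D_v$. This operator commutes with $D_w$, so for any function $k$ Duhamel's formula gives

$$D_wP_tk=e^{tL_w}D_wk-\int_0^te^{(t-r)L_w}\sum_{v\in\Lambda_w}D_wD_vP_rk\,dr .$$

The kernel $e^{tL_w}$ describes the Gibbs sampler conditioned on having no rings in $\Lambda_w$. It is therefore at most $e^{(d+1)t}P_t$.

Put $m(t)=1+e^{2\rho t}$ and $\psi_w(t)=e^{-(d+1)t}\|D_wP_tk\|_{m(t)}$. Since $D_w$ has norm at most 2 on every $L^m$, (2.5) gives

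$$\psi_w(t)\le\psi_w(0)+2\int_0^t\sum_{v\in\Lambda_w}\psi_v(r)\,dr .$$

Taking $\ell^2$ norms in $w$ and using Gronwall's inequality, we get

$$\sum_w\|D_wP_tk\|_{m(t)}^2\le e^{6(d+1)t}\mathcal E(k).$$

Choose $t$ with $m(t)=2m$, and put $s_m=t+1$ and $k=P_{s-t}h$. The lemma follows from (2.6). ■

**Proof of Theorem 5.1.** Let $\pi(h)=0$ and $\|h\|_2=1$. By Hölder's inequality,

$$\Theta_w(s)\le\mathbb M\big[|\nabla_{w,u}P_sH|\big]^{1-1/m}\;\mathbb M\big[|\nabla_{w,u}P_sH|\,|\nabla_{w,u}P_sh|^m\big]^{1/m}.$$

Lemma 5.3 bounds the first factor. By (4.5), (3.2), Lemma 4.3 and (5.3), the second is at most $2(Ce^{Cs}/N)^{1/m}\|D_wP_sh\|_{2m}$. Fix $\epsilon$ so small and $m$ so large that $\epsilon+C/m\le\rho/4$. For $s\ge s_m$, Lemma 5.4 then gives

$$\sum_w\Theta_w(s)\le\frac{Ce^{\rho s/4}}N\sum_w\|D_wP_sh\|_{2m}\le Ce^{-\rho s/4}N^{-1/2}.$$

For $s<s_m$ we use (4.8), where $|\mu|\le CN^{-1/2}$ by (5.3). Letting $s\to\infty$ in (4.7) completes the proof. ■

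**Example 5.1: The Ising model.** For the Ising ferromagnet with the monotone rule, $T$ is the meeting time of the all-plus and all-minus samplers used in [15]. At any temperature above the critical one, $p(t)$ decays exponentially (see [12, 11]). By (2.2) and submultiplicativity, the family is then fast. In the same range the susceptibility is bounded, so (LS) holds uniformly in $n$ by [1, Theorem 1.1]. The bias is thus $O(N^{-1/2})$ on tori of every dimension, throughout the high temperature phase.

## 6. A lower bound for the hard-core model

Consider the hard-core model with activity $a$, and put $\gamma=1/(1+a)$. The usual rule sets $\phi_v(\xi,u)=1$ if $u\ge\gamma$ and all neighbours of $v$ have value 0, and $\phi_v(\xi,u)=0$ otherwise. We call a ring with $u\ge\gamma$ a **birth attempt**.

**Theorem 6.1.** *For each $d\ge1$ there is an $a_0>0$ with the following property. For every $a\in(0,a_0)$ there are $c,C,N_0>0$ such that, on every vertex-transitive graph of degree $d$ with $N\ge N_0$ vertices, the usual rule satisfies*

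$$cN^{-1/2}\le\|\nu-\pi\|\le CN^{-1/2}.$$

**Proof.** Put $\epsilon=1-\gamma$, and assume $\epsilon\le1/(2d)$. Then (2.4) holds with $\kappa\ge\frac12$, and the upper bound is Theorem 5.1(a).

Let $h(\xi)=\sum_v\xi(v)$. We first show that the output is short of particles on average:

$$\pi(h)-\nu(h)\ge c.\tag{6.1}$$

In proving this we use only Lemmas 2.1, 4.2 and 5.3 and the bound (5.3). None of them involves (LS), so their constants depend only on $d$.

Let $Y(\Xi)$ be the number of vertices with list $\{1\}$. Then $\nu(h)=\mathbb EY(\mathcal X_T)$. The last update increases $Y$ with probability at most $\epsilon$, so $\nu(h)\le\epsilon+\mathbb M[HY]$. By (3.1) with $s=t$,

$$\nu(h)\le\epsilon+\int_0^\infty\mathbb EH(\mathcal X_t)\,\mathbb EY(\mathcal X_t)\,dt+\int_0^\infty\mathbb M[\Gamma(P_sH,P_sY)]\,ds.\tag{6.2}$$

*The second integral.* We have $|\nabla_{w,u}P_sY|\le\mathbb E|I_s(w)|\le e^{-s/2}$. By Lemma 5.3, the integrand is at most $Ce^{-s/4}$ in absolute value. We claim that it is also at most $C\epsilon^{1/2}e^{Cs}$.

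Marks $u\ge\gamma$ contribute at most $C\epsilon e^{Cs}$, by (4.5) and (5.3). A mark $u<\gamma$ sets the list at $w$ to $\{0\}$. Let $\mathcal A$ be the event that some neighbour of $w$ has a birth attempt during $[0,s]$, so that $\mathbb P(\mathcal A)\le d\epsilon s$. Off $\mathcal A$, the chains started from $\Xi$ and $\Xi^{w,u}$ differ at most at $w$, and only until the first ring there. There are two cases.

- If $w\notin\mathcal U(\Xi)$, the two chains have the same uncertain set off $\mathcal A$. The argument for (4.5), together with (4.4), gives $|\nabla_{w,u}P_sH|\le C\epsilon^{1/2}e^{Cs}y_w$.
- If $w\in\mathcal U(\Xi)$, they have the same value of $Y$ off $\mathcal A$. Hence $|\nabla_{w,u}P_sY|\le\mathbb E[|I_s(w)|\mathbf 1_{\mathcal A}]\le C(\epsilon s)^{1/2}$.

In either case the product of the two gradients is at most $C\epsilon^{1/2}e^{Cs}y_w$ in absolute value, and the claim follows from (5.3). By dominated convergence, the second integral in (6.2) is bounded by a quantity $\delta(\epsilon)$ which depends only on $d$ and $\epsilon$ and tends to 0 with $\epsilon$.

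*The first integral.* For $i=0,1$, put $b_i(t)=e^t\,\mathbb P(v\in\mathcal U_t,\ X_t(v)=i)$. These do not depend on $v$, and

$$\mathbb EY(\mathcal X_t)=\pi(h)-Ne^{-t}b_1(t).$$

Both $b_0$ and $b_1$ are positive and nondecreasing. An update leaves $v$ uncertain with $X_t(v)=0$ only if it is a birth attempt and some uncertain neighbour has value 1. Thus $b_0'\le\epsilon d\,b_1$.

A birth attempt leaves $v$ uncertain with $X_t(v)=1$ if all its neighbours have value 0 and one of them is uncertain. This is the situation at time $t\ge1$ if a fixed neighbour was uncertain with value 0 at time $t-1$ and has not rung since, while each other neighbour has rung since, with last mark below $\gamma$. As $(1-e^{-1})\gamma\ge\frac14$, we obtain

$$b_1'(t)\ge\epsilon4^{-d}b_0(t-1)\ge\epsilon4^{-d}\big(b_0(t)-\tfrac12b_1(t)\big).$$

For $t\ge1$, the ratio $\theta=b_1/b_0$ therefore satisfies

$$\theta'\ge\epsilon\big(4^{-d}(1-\theta/2)-d\theta^2\big).$$

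The right side is at least $\epsilon4^{-d-1}$ whenever $\theta\le\theta_0:=(4^{d+1}d)^{-1/2}$. Hence $\theta(t)\ge\theta_0$ for all $t\ge t_0:=1+4^{d+1}/\epsilon$. For such $t$,

$$Ne^{-t}b_1(t)\ge\tfrac12\theta_0\,\mathbb E|\mathcal U_t|\ge\tfrac12\theta_0\,\mathbb P(T>t).$$

Since $\mathbb EH(\mathcal X_t)$ is the density of $T$, (6.2) gives

$$\pi(h)-\nu(h)\ge\tfrac14\theta_0\,\mathbb P(T>t_0)^2-\epsilon-\delta(\epsilon).$$

Choose $a_0$ so that $\epsilon+\delta(\epsilon)\le\theta_0/8$ for $a<a_0$. As $\mathbb P(T\le t_0)\le(1-e^{-t_0})^N$, we get (6.1) for large $N$.

*From particles to total variation.* Constants may now depend on $a$. Put $\bar h=h-\pi(h)$. An update changes $\bar h$ by at most 1, and $\bar h^2$ by at most $2|\bar h|+1$. Applying the spectral gap inequality first to $\bar h$ and then to $\bar h^2$ gives $\|\bar h\|_4\le C\sqrt N$. By (6.1) and Theorem 5.1,

$$c\le|\langle f-1,\bar h\rangle|\le\|f-1\|_1^{1/2}\|f-1\|_2^{1/2}\|\bar h\|_4\le CN^{1/4}\|f-1\|_1^{1/2}.$$

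This is the lower bound. ■

## 7. Rapid convergence alone

On tori, the assumption (LS) can be dropped at the price of a factor $N^{o(1)}$. The running time of the algorithm is then the only hypothesis.

**Theorem 7.1.** *For every fast lattice family, $\|f-1\|_2\le N^{-1/2+o(1)}$ as $n\to\infty$.*

**Proof.** Fix $\eta\in(0,\frac12)$. With $\lambda$ as in Lemma 5.2, put $\lambda''=(1-\eta)\lambda$, and pick $\lambda'\in(\lambda'',\lambda)$. Constants may depend on these choices, and $n$ is taken large. Let $\pi(h)=0$ and $\|h\|_2=1$.

By (5.1), $\mathbb P(T>t)\le CNe^{-\lambda't}$. The Gibbs sampler is reversible, so the coupling inequality shows that its spectral gap is at least $\lambda'$. In particular,

$$\mathcal E(P_sh)\le(1+s^{-1})e^{-2\lambda's}.\tag{7.1}$$

*A substitute for Lemma 4.3.* Put $\alpha_{t,v}(\xi)=\mathbb P(v\in\mathcal U_t\mid X_t=\xi)$ and $\alpha(t)=\max_v\|\alpha_{t,v}\|_2$. Let $k\ge0$ with $\|k\|_2=1$, and let $J$ be the set $J_s(v)$ formed from the rings in $[t,t+s]$. By (2.1),

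$$\langle\alpha_{t+s,v},k\rangle\le\sum_w\mathbb E\big[\mathbf 1_{\{w\in\mathcal U_t\}}\mathbf 1_{\{w\in J\}}k(X_{t+s})\big].$$

Each term is at most $\langle P_s\alpha_{t,w},k\rangle\le p_n(t)+e^{-\lambda's}\alpha(t)$. By the Cauchy–Schwarz inequality given $Z_t$, it is also at most $\mathbb P(w\in J)^{1/2}\alpha(t)$. Use the first bound for $w$ within a large multiple of $s$ from $v$. For the other $w$, use the second bound and (2.3). For $s\ge1$ this gives

$$\alpha(t+s)\le Cs^\ell\big(p_n(t)+e^{-\lambda's}\alpha(t)\big).$$

Fix $s$ so that $Cs^\ell e^{-\lambda's}\le\frac12e^{-\lambda''s}$. Since $\alpha\le1$ and $p_n(t)\le Ce^{-\lambda''t}$, iteration yields

$$\alpha(t)\le Ce^{-\lambda''t}.\tag{7.2}$$

*The relevant times.* Put

$$t_-=(1-\eta)\lambda^{-1}\log N,\qquad\delta=e^{-\lambda''t_-}=N^{-(1-\eta)^2}.$$

Choose $t_+>t_-$ of order $\log N$ such that $\mathbb P(T>t)\le N^{-20}e^{-\lambda'(t-t_+)}$ for $t\ge t_+$. Choose an integer $r$ of order $\log N$ such that $(dt_+)^r/r!\le N^{-20}$.

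Let $t\le t_-$, and take $cN/r^\ell$ vertices at mutual distances greater than $2r$. For each of them, consider the event that it is uncertain at time $t$ and that no active path of length $r$ ends there. These events are independent, and each has probability at least $p(t_-)-N^{-20}\ge N^{-1+\eta/2}$. Hence $\mathbb P(|\mathcal U_t|\le2)\le N^{-20}$.

Time $t$ contributes at most $\mathbb P(1\le|\mathcal U_t|\le2)^{1/2}$ to each of $|\mathbb M[Hh]|$, $\|g_v\|_2$ and $\|g_{vw}\|_2$. The times outside $[t_-,t_+]$ thus contribute $O(N^{-9})$ in total.

*The main term.* Let $s\le t_+$. If $\mathcal U(\Xi)$ has no vertex within distance $2r$ of $w$, then neither has $\mathcal U(\Xi^{w,u})$. In that case $B_{w,s}$ requires an active path of length $r$ somewhere in the torus. By the first inequality in (4.5),

$$|\nabla_{w,u}P_sH(\Xi)|\le2N^{-19}+\sum_{z:\operatorname{dist}(z,w)\le2r}\mathbf 1_{\{z\in\mathcal U(\Xi)\}}.$$

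For $t\in[t_-,t_+]$, apply (3.1) with $s=t$, and then (3.2), (7.1) and (7.2):

$$|\mathbb E[H(\mathcal X_t)h(X_t)]|\le C\sqrt N\int_0^t\big(r^\ell\alpha(t-s)+N^{-19}\big)\mathcal E(P_sh)^{1/2}ds\le(\log N)^C\sqrt N\,\delta .$$

It follows that

$$|\mathbb M[Hh]|\le(\log N)^C\sqrt N\,\delta.\tag{7.3}$$

*The last update.* By (7.2), $\|g_v\|_2$ and $\|g_{vw}\|_2$ are at most $C\delta$. We claim that

$$\|g_{vw}\|_2\le C\delta^2\quad\text{if }\operatorname{dist}(v,w)>8r.\tag{7.4}$$

Fix $t\le t_+$. As in Fill's algorithm [3], reversibility lets us sample the rings in $[0,t]$ conditionally on $X_t$ in two stages. First run a Gibbs sampler backwards from $X_t$. Then give each ring a new mark, uniform among those which reproduce the observed forward transition.

Generate $X_t$ as the final state of a separate stationary run of duration $t_+$. Sample the past twice, independently given $X_t$, and let $E_v$ be the event that $v\in\mathcal U_t$ for both samples. Then

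$$\mathbb P(E_v)=\|\alpha_{t,v}\|_2^2,\qquad\mathbb P(E_v\cap E_w)=\big\|\mathbb P(v,w\in\mathcal U_t\mid X_t=\cdot)\big\|_2^2 .$$

Outside an event of probability $O(N^{-19})$, the separate run has coalesced, and none of the three runs has an active path of length $r$ in either time direction. Then $E_v$ is decided by the new marks within distance $r$ of $v$. These are drawn using the backward trajectories within distance $r+1$. Those are determined by $X_t$ and the backward rings within distance $2r+1$. Finally, $X_t$ on that set is determined by the rings of the separate run within distance $3r+1$.

Up to an event of probability $O(N^{-19})$, then, $E_v$ is decided by independent variables attached to the vertices within distance $4r$ of $v$. For $\operatorname{dist}(v,w)>8r$ we conclude that

$$\mathbb P(E_v\cap E_w)\le\alpha(t)^4+O(N^{-19}).$$

Taking square roots and integrating over $[t_-,t_+]$ proves (7.4).

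The right side of (3.3) is therefore at most $CN\delta(r^\ell\delta+N\delta^2)$. Together with (7.3) and $\delta\le N^{-1+2\eta}$, this gives $|\nu(h)|\le N^{-1/2+4\eta}$ for large $n$, uniformly in $h$. Since $\eta$ was arbitrary, the theorem follows. ■

## 8. Concluding remarks

For the systems treated here, running the chains from the past removes an error which is polynomially small in the size of the system. Theorem 6.1 shows that this error is really present. The results are not a recommendation to abandon CFTP: our constants are large, and the exact algorithm costs only a constant factor more in updates.

Several questions remain. We have not determined the best exponent in Theorem 4.1, nor whether the factor $N^{o(1)}$ in Theorem 7.1 can be removed. It would be interesting to know whether $\sqrt N\,\|\nu-\pi\|$ converges for every fast lattice family. Finally, our proofs all depend on rapid coalescence, and they say nothing about the bias for the Ising model at or below the critical temperature.
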